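# Limit Distributions of the Errors of the Subgradient Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alber and Iusem estimated the error of the subgradient method in a uniformly convex and uniformly smooth Banach space along an unspecified subsequence. We study how large this subsequence must be. Let $s_k$ be the error of the $k$-th iterate divided by their rate, taken with its natural constant. We assume bounded subgradients, regular stepsizes and a condition on the distance to the solution set. These hold, for example, for a Lipschitz function, a bounded feasible set and stepsizes $k^{-\theta}$, $0<\theta<1/2$.

If the modulus of convexity is of power type 2, then for $c\ge2$ the set $\{k:s_k>c\}$ has upper density at most $\frac12e^{2-c}$, and every limit distribution of the linearly interpolated errors satisfies $\mathbf E[X-\ell\mid X>\ell]\le1$ for all $\ell\ge0$. In $L_p[0,1]$, $1<p\le2$, both statements are exact: a single problem attains this density for all $c\ge2$, and every such distribution occurs. Without power type 2, for bounded iterates, the upper density is at most $e^{2-c}$, and in $L_p[0,1]$, $p>2$, it can be as large as $e^{1-c}$.

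**Key words:** *subgradient method, duality mapping, generalized projection, estimates of convergence rate, lower bounds, limit distribution.*

**AMS Subject Classification:** 90C25, 90C48, 46B20.

## 1 Introduction

Consider the problem

$$\min f(x)\quad\text{s.t. }x\in\Omega, \tag{1.1}$$

where $f$ is a continuous convex function on a real uniformly convex and uniformly smooth Banach space $B$, and $\Omega\subset B$ is nonempty, closed and convex. We write $f^*$ for the optimal value and $S$ for the solution set.

Let $J:B\to B^*$ be the normalized duality mapping and $J^*$ its inverse. Alber's functional and generalized projection [1] are

$$V(\varphi,x)=\tfrac12\|\varphi\|_*^2-\langle\varphi,x\rangle+\tfrac12\|x\|^2,\qquad \pi_\Omega(\varphi)=\arg\min_{x\in\Omega}V(\varphi,x).$$

The method analyzed by Alber and Iusem [2] is

$$x^1\in\Omega,\qquad x^{k+1}=\pi_\Omega\Big[Jx^k-\alpha_k\frac{u^k}{\|u^k\|_*}\Big],\qquad 0\neq u^k\in\partial f(x^k), \tag{1.2}$$

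where, throughout, $\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

The geometry of $B$ enters through a function $\gamma$. As in [2], there are two cases.

**(C1)** There is a constant $K$ such that $V(Jx+h,x)\le\frac K2\|h\|_*^2$ for all $x\in B$, $h\in B^*$. We then put $\gamma(t)=Kt^2/2$.

**(C2)** $\limsup_k\|x^k\|\le R$ for some $R>0$. We then put
$$\gamma(t)=\gamma_R(t):=\sup\{V(Jx+h,x):\|x\|\le R,\ \|h\|_*\le t\}.$$

By the proof of Theorem 3.1 in [2], (C1) holds when the modulus of convexity satisfies $\delta_B(\epsilon)\ge C\epsilon^2$, and $\gamma_R(t)\le C_1\rho_{B^*}(C_2t)$ for small $t$, where $\rho_{B^*}$ is the modulus of smoothness of $B^*$. In a Hilbert space $K=1$. We use the following assumptions.

**(A1)** $S\ne\emptyset$ and $\|u^k\|_*\le L$ for all $k$.

**(A2)** $\alpha_m/\alpha_n\to1$ whenever $m,n\to\infty$ and $m/n\to1$.

**(A3)** $\inf_{z\in S}V(Jx^k,z)=o(k\gamma(\alpha_k))$.

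When $S\neq\emptyset$, (A3) holds if $\{x^k\}$ is bounded and $k\gamma(\alpha_k)\to\infty$, as for $\alpha_k=k^{-\theta}$, $0<\theta<1/2$. It also holds if $\{x^k\}$ converges strongly to a solution and $\inf_kk\gamma(\alpha_k)>0$, as for $\alpha_k=k^{-1/2}$.

Define the rate $\kappa_k$ and the normalized error $s_k$ by

$$\kappa_k=\frac{L\gamma(\alpha_k)}{\alpha_k},\qquad s_k=\frac{f(x^k)-f^*}{\kappa_k}. \tag{1.3}$$

Let $s(t)$, $t\ge1$, be the piecewise linear interpolation of $\{s_k\}$. The *empirical laws* of $\{s_k\}$ are the measures $\frac1n\sum_{k\le n}\delta_{s_k}$. Those of $s(\cdot)$ are the distributions of $s(t)$ for $t$ uniform on $[1,n]$. Their weak limit, if it exists, is the *limit law*, and the weak limits of subsequences are *accumulation laws*. The upper density of $E\subset\mathbf N$ is $\bar d(E)=\limsup_n|E\cap[1,n]|/n$. Finally, $\mathcal M$ denotes the set of probability measures $\mu$ on $[0,\infty)$ whose mean excess over every level is at most one:

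$$\int(x-\ell)_+\,d\mu(x)\le\mu((\ell,\infty))\quad\text{for all }\ell\ge0. \tag{1.4}$$

Let us recall what is known. For nonsummable $\gamma(\alpha_k)$, Theorems 3.4 and 3.5 of [2] state, with explicit majorants in place of $\gamma$, that for each $c>1$ one has $s_k\le c$ infinitely often. Rates for the whole sequence were left open there.

In Hilbert space the worst single iterate is now well understood. Shamir and Zhang [9] showed that it loses at most a logarithmic factor, and Liu and Zhou [8] extended this to mirror descent. Harvey, Liaw, Plan and Randhawa [5] proved that the loss occurs, even for one fixed function. Their bound $\log(T/k)/(32\sqrt T)$ for the last $k$ of $T$ iterates already exhibits an exponential tail, with a nonsharp exponent. Zamani and Glineur [11] found the exact worst last iterate for constant steps, and Beretta, Cesari, Colomboni and Paudice [4] showed that for such steps the logarithm disappears in fixed dimension. Kornowski and Shamir [7] found the best rate that a stepsize sequence can guarantee at all times. They also ask about the density of good stopping times when the function may change with the stopping time. Our question is different: we fix one problem and ask for the exact restrictions on the distribution of its errors.

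Our results are as follows. Theorem 3.2 shows that, under (A1)–(A3) and for $c\ge2$,

$$\bar d\{k:s_k>c\}\le\tfrac12e^{2-c}\ \text{ in case (C1)},\qquad \bar d\{k:s_k>c\}\le e^{2-c}\ \text{ in case (C2)}. \tag{1.5}$$

It also shows that in case (C1) all accumulation laws of $s(\cdot)$ belong to $\mathcal M$.

The main result is the converse, Theorem 3.6, valid for all stepsizes with (A2) and $\inf_kk\alpha_k>0$. In every $L_p[0,1]$, $1<p<\infty$, each $\mu\in\mathcal M$ is the limit law of some problem. For $p\le2$ this characterizes the limit laws of $s(\cdot)$, and a single problem gives equality in the first bound of (1.5) for all $c\ge2$. For $p>2$ the second bound is sharp up to a factor $e$. To our knowledge the exact statements are new even in Hilbert space.

As a by-product, Theorem 3.3 gives the rate $O(\kappa_k\log(1/\alpha_k))$ for the whole sequence when (A1) and (A2) hold, the iterates are bounded and $\inf_kk\gamma(\alpha_k)>0$. This rate is attained in every $L_p[0,1]$.

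Three ideas are borrowed. Comparing an iterate with earlier iterates is the device of [9]. Deriving exponential decay from an inequality between level sets is familiar from the John–Nirenberg inequality [6]. Letting each step open a new direction, along which the iterates then slowly return, is the mechanism of [5]. What we add is an exact inequality for the interpolated errors and a nested periodic arrangement of the return times that attains it.

## 2 Some lemmas on numerical sequences

The first two lemmas yield the upper bounds, and the last two the examples.

Let $\sigma_m,\dots,\sigma_n$ be real numbers, $T=n-m+1$ and $W\ge0$. For $\ell\ge0$, an *$\ell$-run* is a maximal set $\{i,\dots,j\}$ of consecutive indices on which $b_k:=\sigma_k-\ell>0$. For such a run we put
$$\theta=\frac{b_i}{\sigma_i-\sigma_{i-1}}\in(0,1],\quad\omega=\theta\quad\text{if }i>m;\qquad\theta=0,\quad\omega=W\quad\text{if }i=m.$$

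**Lemma 2.1** *Suppose that for every $\ell\ge0$ and every $\ell$-run there are nonnegative numbers $v_i,\dots,v_{j+1}$ such that*

$$v_i\le\omega,\qquad v_{k+1}\le v_k-b_k+1\quad(i\le k\le j). \tag{2.1}$$

*Then:*

*(i) $\sum_{k=m}^n(\sigma_k)_+\le T+W$,*

*(ii) $|\{k:\sigma_k\ge c\}|\le e^{2-c}\,T+W$ for all $c\ge2$.*

**Proof.** Summing (2.1) gives, for each run,

$$\sum_{k=i}^jb_k\le(j-i+1)+\omega. \tag{2.2}$$

(i) Add (2.2) over the $0$-runs. When $i>m$, charge $\omega\le1$ to the index $i-1$, which belongs to no run.

(ii) Let $E=\{k:\sigma_k\ge c\}$. For $0\le\ell\le c-2$, let $U_\ell$ be the union of the $\ell$-runs that meet $E$, and put
$$\Psi(\ell)=\sum_{k\in U_\ell}(\sigma_k-\ell)-|E|-W.$$
There are at most $|E|$ such runs, so $\Psi(\ell)\le|U_\ell|$ by (2.2). If $\ell'<\ell$, then $U_{\ell'}\supset U_\ell$, and hence
$$\Psi(\ell')\ge\Psi(\ell)+(\ell-\ell')|U_\ell|\ge(1+\ell-\ell')\Psi(\ell).$$
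Applying this on finer and finer subdivisions of $[0,c-2]$, we get
$$T\ge\Psi(0)\ge e^{c-2}\Psi(c-2)\ge e^{c-2}(|E|-W).\qquad■$$

**Lemma 2.2** *In the setting of Lemma 2.1, suppose also that $|\sigma_{k+1}-\sigma_k|\le2$ for $m\le k<n$, and that $v_j\ge b_j^2/4$ at the last index $j$ of every run. Let $\sigma(t)$ be the piecewise linear interpolation on $[m,n]$. Then:*

*(i) $\int_m^n(\sigma(t)-\ell)_+\,dt\le|\{t:\sigma(t)>\ell\}|+W+\frac14$ for all $\ell\ge0$,*

*(ii) $|\{k:\sigma_k\ge c\}|\le\frac12e^{2-c}\,T+W+2$ for all $c\ge2$.*

**Proof.** (i) The $\ell$-runs correspond to the components of $\{t:\sigma(t)>\ell\}$. For a given run put $\theta'=b_j/(\sigma_j-\sigma_{j+1})\in(0,1]$ if $j<n$, and $\theta'=0$ if $j=n$. The component has length $j-i+\theta+\theta'$, and the integral of $\sigma-\ell$ over it is
$$\sum_{k=i}^{j-1}b_k-\frac{1-\theta}2\,b_i+\frac{1+\theta'}2\,b_j.$$
By (2.1), $\sum_{k=i}^{j-1}b_k\le j-i+\omega-b_j^2/4$. Therefore the integral exceeds the length by at most
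$$\omega-\theta+\frac{1+\theta'}2\,b_j-\frac{b_j^2}4-\theta'=(\omega-\theta)+\Big(\frac{b_j}2-\theta'\Big)\Big(1-\frac{b_j}2\Big).$$
The first term is zero unless $i=m$, when it equals $W$. If $j<n$, then $b_j\le2\theta'\le2$, so the product is nonpositive. If $j=n$, it is at most $1/4$. Adding over the runs proves (i).

(ii) Let $\Phi(\ell)$ be the integral in (i) and $\Psi=\Phi-W-\frac14$. The function $\Psi$ is Lipschitz, and (i) says that $\Psi\le-\Psi'$ almost everywhere. Hence $\Psi(c-2)\le e^{2-c}\Psi(0)\le e^{2-c}T$.

Now take $\ell=c-2$ and $E=\{k:\sigma_k\ge c\}$. If an interval $[k,k+1]$ has an endpoint in $E$, then $\sigma\ge\ell$ on it. Its contribution $(b_k+b_{k+1})/2$ to $\Phi(\ell)$ is then at least the number of its endpoints in $E$. Thus $\Phi(c-2)\ge2|E|-2$, and (ii) follows. ■

For the rest of this section, fix a continuous, strictly increasing function $\tau$ on $[0,1]$ with $\tau(0)=0$ and $\int_0^1\tau=1$.

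A *schedule* is a finite or infinite sequence $N_1,N_2,\dots$ with entries in $\{0,1,2,4,8,\dots\}$, in which every $1$ is followed by a $0$. An entry is *long* if it is at least $2$, and *free* if it is a $0$ not immediately preceded by a $1$. The *profile* of the schedule is

$$F(k)=\sum_{j\in I_k}\frac1{N_j}\,\tau\Big(\frac{j+N_j+1-k}{N_j}\Big),\qquad I_k=\{j:j<k\le j+N_j\}. \tag{2.3}$$

In Section 3, step $j$ will create a displacement that is undone during the next $N_j$ steps, and $F(k)$ will be asymptotically the normalized error.

A *block* is a schedule of finite length $P$ such that $j+N_j\le P$ for all $j$. Its *law* is $\frac1P\sum_{k\le P}\delta_{F(k)}$. Concatenating blocks concatenates their profiles and preserves free entries.

Call a finitely supported probability measure $\mu$, with mean $\bar\mu$, *realizable* if there are blocks $w_1,w_2,\dots$ such that

- the law of $w_i$ tends weakly to $\mu$,
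- the proportion of free entries of $w_i$ tends to $1-\bar\mu$,
- all long entries of $w_i$ are at least $i$.

Let $\mathcal R$ be the weak closure of the set of realizable measures. Define $\mathcal R_0\subset\mathcal R$ in the same way, using only blocks without the entry $1$.

**Lemma 2.3** *(i) $\mathcal M\subset\mathcal R_0$.*

*(ii) If $\tau(1)=2$, then for every $c\ge2$ there is $\mu\in\mathcal R$ with $\mu(\{c\})\ge\frac12e^{2-c}$.*

**Proof.** We show first that two operations preserve realizability without introducing the entry $1$.

*Dilution* replaces $\mu$ by $\lambda\mu+(1-\lambda)\delta_0$, where $0\le\lambda\le1$. It suffices to repeat a block many times and append the appropriate number of zeros.

*Shifting* translates $\mu$ to the right by $\nu$, where $0\le\nu\le1-\bar\mu$. Take a block and a rational $\nu'\ge0$ not exceeding its proportion of free entries. After repeating the block, we may assume that $\nu'P$ is an integer, where $P$ is the length. Mark $\nu'P$ free entries. For a large power of two $N$, concatenate $N^2$ copies of the block and change the marked entries to $N$, except in the last $N$ positions. The result is a block.

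At each $k$ outside the first $N$ and last $N$ positions, the profile has increased by
$$\frac1N\sum_j\tau\Big(\frac{j+N+1-k}N\Big),$$
where $j$ runs over the elements of $[k-N,k-1]$ in $\nu'P$ residue classes modulo $P$. Each class gives a Riemann sum that tends to $\frac1P\int_0^1\tau=\frac1P$ as $N\to\infty$, uniformly in $k$. In the limit the law is therefore translated by $\nu'$, and the proportion of free entries decreases by $\nu'$. Applying this to the blocks $w_i$, with $\nu_i'\to\nu$ and $N$ large enough, we realize the shifted measure.

(i) Let $\mu\in\mathcal M$ have finite support. We use induction on the number of its positive atoms. The measure $\delta_0$ is realized by the block $(0)$. Otherwise, let $X$ have law $\mu$, let $\nu$ be the smallest positive atom, and let $\mu'$ be the law of $X-\nu$ given $X>0$. Then $\mu'\in\mathcal M$, and $\mu'$ has fewer positive atoms. Moreover,
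$$\bar\mu'+\nu=\mathbf E[X\mid X>0]\le1.$$
So $\mu$ is obtained from $\mu'$ by a shift followed by a dilution.

For general $X$ with law in $\mathcal M$, put $Y=h\min\{\lfloor X/h\rfloor,M\}$, where $h>0$ and $M\in\mathbf N$. If $\ell\geq 0$ and $\{Y>\ell\}$ has positive probability, this event equals $\{X\ge jh\}$ with $j=\lfloor\ell/h\rfloor+1$. Hence
$$\mathbf E[Y-\ell\mid Y>\ell]\le h+\mathbf E[X-jh\mid X\ge jh]\le1+h.$$
Thus $Y/(1+h)$ has a finitely supported law in $\mathcal M$. It tends to $X$ as $h\to0$ and $Mh\to\infty$.

(ii) The block $(1,0)$ has profile $(0,2)$ and no free entries, so it realizes $\frac12(\delta_0+\delta_2)$. For large $n$ put $\nu=(c-2)/n$. Dilute with $\lambda=1-\nu$ and then shift by $\nu$, which restores the mean to $1$. After $n$ such rounds we have a realizable measure on $[0,c]$ with mass $\frac12(1-\nu)^n$ at $c$. Any weak accumulation point as $n\to\infty$ has the required property. ■

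Suppose now that the stepsizes satisfy (A2) and $\inf_kk\alpha_k>0$. An infinite schedule is *admissible* if $N_j\le\alpha_j^{-1/2}$ for all $j$, and each value $N\ge2$ occurs only finitely often.

**Lemma 2.4** *(i) Every $\mu\in\mathcal R$ is the limit law of the profile of an admissible schedule. If $\mu\in\mathcal R_0$, the schedule can be chosen so that the interpolated profile also has limit law $\mu$.*

*(ii) There is an admissible schedule whose profile has every $\mu\in\mathcal R$ as an accumulation law and satisfies $\limsup_kF(k)/\log(1/\alpha_k)>0$.*

**Proof.** (i) By a diagonal argument, choose blocks $w_i$ whose laws tend to $\mu$ and whose long entries are at least $i$. Begin with enough zeros that $\alpha_j^{-1/2}$ exceeds the entries of $w_1$ for all later $j$. At stage $i$, repeat $w_i$ until

- the stage is at least $i$ times as long as everything before it,
- the stage is at least $i$ times as long as $w_{i+1}$,
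- $\alpha_j^{-1/2}$ exceeds the entries of $w_{i+1}$ for all later $j$.

This schedule is admissible. Up to a mass $o(1)$, its $n$-th empirical law is a convex combination of the laws of the $w_i$, in which the weight of each fixed $w_i$ tends to zero. So it converges to $\mu$.

If $\mu\in\mathcal R_0$, use blocks without the entry $1$. The term of (2.3) with index $j$ has total variation $2\tau(1)/N_j$ as a function of $k$. Therefore
$$\frac1n\sum_{k\le n}|F(k+1)-F(k)|\le\frac{2\tau(1)}n\sum_{j\le n,\ N_j\ge2}\frac1{N_j}\to0,$$
and interpolation does not change the limit law.

(ii) Let $\{\mu_i\}$ visit each element of a countable dense subset of $\mathcal R$ infinitely often. Choose $w_i$ with long entries at least $i$ and with law within $1/i$ of $\mu_i$ in the Lévy metric, and form stages as above. The empirical laws at the ends of the stages accumulate at every point of $\mathcal R$.

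Before starting each new stage, insert one more block as follows. Choose a very large index $n$. For each integer $h$ with $\alpha_n^{-1/8}\le2^h\le\alpha_n^{-1/4}$, put
$$N_j=2^{h+1}\quad\text{when }2^{h-1}<n-j\le2^h.$$
All other entries are zero, and the block ends at $\max(j+N_j)$, taken over the indices just specified. Since $\alpha_n^{-1}=O(n)$, these indices are $n-O(n^{1/4})$. For large $n$ they lie beyond the preceding stage, and $N_j\le\alpha_j^{-1/2}$ by (A2). Each $h$ contributes at least $\tau(1/2)/4$ to $F(n)$, and the number of values of $h$ is of order $\log(1/\alpha_n)$. ■

## 3 Subgradient method: distribution of the errors and sharpness of the estimates

We use the following facts from [1], also recalled in [2]. The functional $V$ is nonnegative and convex in each argument, $V(Jx,x)=0$, and $V(J\pi_\Omega\varphi,z)\le V(\varphi,z)$ for all $z\in\Omega$. Expanding the definition of $V$ gives

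$$V(Jx+h,z)=V(Jx,z)+\langle h,x-z\rangle+V(Jx+h,x). \tag{3.1}$$

The function $\gamma$ is convex and vanishes at $0$, so $\gamma(t)/t$ is nondecreasing. Taking $x=0$ shows that $\gamma(t)\ge t^2/2$. By homogeneity, $\gamma_{\lambda R}(\lambda t)=\lambda^2\gamma_R(t)$.

**Lemma 3.1** *Let $m\le n$, $z\in\Omega$ and $\underline\alpha,g>0$. Suppose that for $m\le k\le n$ we have $\|u^k\|_*\le L$, $\alpha_k\ge\underline\alpha$, and $V(Jx^k+h,x^k)\le g$ whenever $\|h\|_*\le\alpha_k$. Put*
$$\kappa=\frac{Lg}{\underline\alpha},\qquad\sigma_k=\frac{f(x^k)-f(z)}\kappa,\qquad W=\frac{V(Jx^m,z)}g.$$
*Then the hypothesis of Lemma 2.1 holds. If (C1) holds and $g\ge K\alpha_k^2/2$ for $m\le k\le n$, then the hypotheses of Lemma 2.2 hold.*

**Proof.** By (1.2) and (3.1), for every $y\in\Omega$,

$$V(Jx^{k+1},y)\le V(Jx^k,y)-\alpha_k\frac{\langle u^k,x^k-y\rangle}{\|u^k\|_*}+g. \tag{3.2}$$

In particular, $V(Jx^{k+1},x^k)\le g$.

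Given an $\ell$-run $\{i,\dots,j\}$, take $y=z$ if $i=m$, and $y=\theta x^{i-1}+(1-\theta)x^i$ otherwise. In both cases $y\in\Omega$ and $f(y)\le f(z)+\ell\kappa$. Hence, along the run,

$$\langle u^k,x^k-y\rangle\ge f(x^k)-f(y)\ge\kappa b_k>0. \tag{3.3}$$

Put $v_k=V(Jx^k,y)/g$. The recurrence in (2.1) follows from (3.2) and (3.3). If $i=m$, then $v_i=W$. If $i>m$, convexity of $V(Jx^i,\cdot)$ gives $v_i\le\theta V(Jx^i,x^{i-1})/g\le\theta$. This proves the first assertion.

Under (C1), take $h=-J(x-z)/K$ in (3.1), for arbitrary $x,z\in B$. Since the left side is nonnegative, $V(Jx,z)\ge\|x-z\|^2/(2K)$. Also, (3.2) holds with $K\alpha_k^2/2$ in place of $g$. Taking $y=x^k$ there, we get $\|x^{k+1}-x^k\|\le K\alpha_k$. The subgradient inequalities at $x^k$ and $x^{k+1}$ now give
$$|f(x^{k+1})-f(x^k)|\le LK\alpha_k\le2Lg/\alpha_k\le2\kappa.$$
Finally, (3.3) yields $\|x^j-y\|\ge\kappa b_j/L$, so that
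$$v_j\ge\frac{\kappa^2b_j^2}{2KgL^2}=\frac{g\,b_j^2}{2K\underline\alpha^2}\ge\frac{b_j^2}4.\qquad■$$

**Theorem 3.2** *Let $\{x^k\}$ be generated by (1.2). Assume (C1) or (C2), together with (A1)–(A3). Then:*

*(i) $\bar d\{k:s_k>c\}\le1/c$ for $c>0$, and $\bar d\{k:s_k>c\}\le e^{2-c}$ for $c\ge2$,*

*(ii) in case (C1), $\bar d\{k:s_k>c\}\le\frac12e^{2-c}$ for $c\ge2$,*

*(iii) in case (C1), the empirical laws of $s(\cdot)$ are tight, and all its accumulation laws belong to $\mathcal M$.*

**Proof.** Fix $\lambda>1$. By (A2) there are $\epsilon>0$ and $m_0\ge2/\epsilon$ with the following property: on every interval $[m,n]$ with $m_0\le m\le n\le(1+\epsilon)m$, the stepsizes lie between their minimum $\underline\alpha$ and $\lambda\underline\alpha$. We call such intervals windows. In case (C2) we also arrange that $\|x^k\|\le\lambda R$ for $k\ge m_0$.

On a window, Lemma 3.1 applies with $g=\lambda^2\gamma(\underline\alpha)$. By the properties of $\gamma$ listed above,

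$$\gamma(\alpha_k)\le g,\qquad\kappa_k\le\kappa\le\lambda^2\kappa_k\qquad(m\le k\le n). \tag{3.4}$$

By (A3) we can choose $z\in S$ so that $W=o(m)$. Then $\lambda^{-2}s_k\le\sigma_k\le s_k$.

Cover $[m_0,n]$ by the windows with endpoints $m_{i+1}=\lfloor(1+\epsilon)m_i\rfloor$, cutting the last one at $n$. The $m_i$ grow geometrically. So there are $O(\log n)$ windows, and their values of $W$ add up to $o(n)$.

Summing the bounds of Lemma 2.1 over the windows shows that $\bar d\{k:s_k>c\}$ is at most $\lambda^2/c$, and at most $e^{2-c/\lambda^2}$ when $c\ge2\lambda^2$. In case (C1), Lemma 2.2(ii) halves the latter bound. Letting $\lambda\to1$ proves (i) and (ii); the value $c=2$ is covered by the bound $1/c$.

For (iii), let $\mu_n$ be the empirical laws of $s(\cdot)$. Summing Lemma 2.2(i) over the windows gives
$$\int(\lambda^{-2}x-\ell)_+\,d\mu_n(x)\le\mu_n([\ell,\infty))+o(1).$$
The case $\ell=0$ bounds the means of the $\mu_n$, which proves tightness. If $\mu$ is an accumulation law, the portmanteau theorem gives $\int(\lambda^{-2}x-\ell)_+\,d\mu\le\mu([\ell,\infty))$ for all $\ell\ge0$. Let $\lambda\to1$, and then take limits from the right in $\ell$, to obtain (1.4). ■

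The same lemmas bound every iterate.

**Theorem 3.3** *Assume (C1) or (C2), together with (A1) and (A2). If $\{x^k\}$ is bounded and $\inf_kk\gamma(\alpha_k)>0$, then*
$$f(x^k)-f^*=O\big(\kappa_k\log(1/\alpha_k)\big).$$

**Proof.** Fix $z\in S$ and $M\ge\sup_kV(Jx^k,z)$. Use the windows of the preceding proof with $\lambda=2$. For a sufficiently small fixed $\eta>0$ and all large $n$, the $T=\lceil\eta/\gamma(\alpha_n)\rceil$ indices ending at $n$ form a window. By (3.4), $W\le MT/\eta$. So Lemma 2.1(i) provides an index $m'$ in this window with $\sigma_{m'}\le1+M/\eta$.

Apply Lemma 3.1 on $[m',n]$, with the same $g$ and $\underline\alpha$ but with $x^{m'}$ in place of $z$, so that $W=0$. Lemma 2.1(ii) with $c=2+\log(2T)$ shows that $f(x^n)-f(x^{m'})<c\kappa$. Hence
$$f(x^n)-f^*\le4\kappa_n\big(3+M/\eta+\log(2T)\big).$$
It remains to note that $T=O(\alpha_n^{-2})$. ■

We turn to the examples. From now on $B=L_p[0,1]$ with $1<p<\infty$, and $q=p/(p-1)$, $\bar q=\min\{q,2\}$. With $\psi(t)=|t|^{q-1}\operatorname{sgn}t$, we have
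$$J^*\varphi=\|\varphi\|_q^{2-q}\,\psi(\varphi).$$

For $p\le2$, (C1) holds with $K=q-1$. This is the inequality $\|\varphi+h\|_q^2\le\|\varphi\|_q^2+2\langle h,J^*\varphi\rangle+(q-1)\|h\|_q^2$, valid for $q\geq2$; see [10]. We use this $K$ and put
$$C_q=\frac{q-1}2,\qquad\tau(t)=2t.$$

For $p>2$ we use (C2) with $R=1$ and put

$$C_q=\max_{t\ne0}\frac{|1+t|^q-1-qt}{q|t|^q},\qquad\tau(t)=\frac{\zeta\,(\psi(1+t\zeta)-1)}{C_q|\zeta|^q}, \tag{3.5}$$

where $\zeta$ is a maximizer. One exists because the quotient tends to $0$ at $0$, tends to $1/q$ at $\pm\infty$, and equals $2^{1-q}>1/q$ at $t=-2$.

In both cases $\tau$ is continuous and strictly increasing, $\tau(0)=0$ and $\int_0^1\tau=1$.

**Lemma 3.4** *With these choices, $\gamma(t)\sim C_qt^{\bar q}$ as $t\to0$.*

**Proof.** Only $q<2$ needs an argument. Let $A_0=\|\varphi\|_q\le1$, $\|h\|_q\le t$ and $A=\|\varphi+h\|_q$. By convexity, and by (3.5) applied pointwise,
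$$A_0^{q-1}(A-A_0)\le\frac{A^q-A_0^q}q\le\langle h,\psi(\varphi)\rangle+C_qt^q.$$
Multiplying by $A_0^{2-q}$ and adding $\frac12(A-A_0)^2\le\frac12t^2$, we obtain
$$\tfrac12A^2-\tfrac12A_0^2-\langle h,J^*\varphi\rangle\le C_qt^q+\tfrac12t^2.$$
The left side is $V(\varphi+h,J^*\varphi)$, which gives the upper bound.

For the lower bound, let $\mathbf 1$ be the constant function $1$, and let $h$ equal $\zeta$ on a set of measure $(t/|\zeta|)^q$ and $0$ elsewhere. Then $\|h\|_q=t$ and $V(\mathbf 1+h,\mathbf 1)=C_qt^q+O(t^{2q})$. ■

**Lemma 3.5** *Assume (A2) and $\inf_kk\alpha_k>0$, and let $F$ be the profile of an admissible schedule. There are a convex $1$-Lipschitz function $f$ on $L_p[0,1]$, a bounded closed convex set $\Omega$ and a sequence $\{x^k\}$ generated by (1.2) such that:*

*(i) $f$ is linear near each $x^k$, so that $u^k$ is uniquely determined, and $\|u^k\|_*=1$,*

*(ii) $x^k$ converges strongly to $\mathbf 1\in S$, and (A3) holds,*

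*(iii) with $L=1$, we have $s_k=(1+o(1))F(k)+o(1)$.*

**Proof.** If $j\in I_k$, then $N_j\le\alpha_j^{-1/2}=O(\sqrt j)$. By (A2), as $k\to\infty$,

$$\alpha_i\sim\alpha_k\ \text{ for }j\in I_k,\ j\le i\le j+N_j,\qquad|I_k|=O(\alpha_k^{-1/2}). \tag{3.6}$$

Here and below, all asymptotic relations are uniform in $j\in I_k$.

*Step 1: the directions.* Choose independent functions $r_0,r_1,\dots,h_1,h_2,\dots$ on $[0,1]$, each with mean zero and $L_q$-norm one. The $r_j$ are symmetric signs. So are the $h_j$ when $q\ge2$. When $q<2$, we take instead, for all large $j$,
$$h_j=\frac{\zeta_j}{\alpha_j}\big(\mathbf 1_{A_j}-|A_j|\big),\qquad|A_j|=\Big(\frac{\alpha_j}{|\zeta|}\Big)^q.$$
The normalizing factor $\zeta_j$ is chosen with the sign of $\zeta$, so that $\zeta_j\to\zeta$. Khintchine's inequality for $q\ge2$, and the inequality of von Bahr and Esseen [3] for $q<2$, give a constant $C$ such that

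$$\Big\|\sum c_jh_j\Big\|_q\le C\Big(\sum|c_j|^{\bar q}\Big)^{1/\bar q}. \tag{3.7}$$

*Step 2: the trajectory.* Let $\alpha_0=1$ and $\epsilon_k=\frac14\min\{1,\alpha_{k-1},\alpha_k\}^3$. For $N_j\ge1$ put $\hat a_j=\alpha_j/(\alpha_{j+1}+\dots+\alpha_{j+N_j})$, so that $\hat a_j\sim1/N_j$. Define
$$\eta_k=C\Big(\sum_{j\in I_k,\ N_j\ge2}\hat a_j^{\,\bar q}\Big)^{1/\bar q}+\alpha_k^2+\Big|\frac{\alpha_{k-1}}{\alpha_k}-1\Big|.$$
At most $N$ indices $j\in I_k$ have $N_j=N$, and they contribute $O(N^{1-\bar q})$ to the sum. The values $N\ge2$ that occur are powers of two whose minimum tends to infinity with $k$. Hence $\eta_k\to0$.

Choose $j_0$ with $\eta_j<1$ for $j\ge j_0$. Replace $N_j$ by $0$ for $j<j_0$, keeping the numbers $\eta_k$. This changes only finitely many values of $F$. Put $\beta_j=0$ if $N_j=0$, and otherwise
$$\beta_j=1-\max\{\eta_j,\eta_{j+1}\},\qquad a_j=\beta_j\hat a_j,\qquad y_j^k=a_j(\alpha_k+\dots+\alpha_{j+N_j})\quad(j\in I_k).$$
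Define
$$\varphi^k=\mathbf 1+\sum_{j\in I_k}y_j^kh_j+\epsilon_kr_k,\qquad x^k=J^*\varphi^k.$$
Then

$$w^k:=\frac{\varphi^k-\varphi^{k+1}}{\alpha_k}=\sum_{j\in I_k}a_jh_j-\beta_kh_k+\frac{\epsilon_kr_k-\epsilon_{k+1}r_{k+1}}{\alpha_k}. \tag{3.8}$$

We check that $\|w^k\|_q\le1$. The last term of (3.8) has norm at most $\frac12\min\{1,\alpha_k\}^2$, and for $k<j_0$ it is the only term. Let $k\ge j_0$. If $N_{k-1}=1$, then $\beta_k=0$ and $a_{k-1}=\beta_{k-1}\alpha_{k-1}/\alpha_k$, so (3.7) gives $\|w^k\|_q\le\eta_k+\beta_{k-1}\le1$. Otherwise every $j\in I_k$ has $N_j\ge2$, and $\|w^k\|_q\le\eta_k+\beta_k\le1$.

By continuity we can therefore choose $d_k\ge0$ such that $u^k=w^k+d_kr_0$ has norm one.

Since $0<y_j^k\le\alpha_j$, (3.6) gives $\varphi^k\to\mathbf 1$ in $L_q$. Hence $x^k\to\mathbf 1$ in $L_p$.

*Step 3: the problem.* Put
$$f(x)=\max\Big\{0,\ \sup_k\langle u^k,x\rangle\Big\},\qquad\Omega=\Big\{x:\langle r_0,x\rangle=0,\ \|x\|\le\sup_k\|x^k\|\Big\}.$$
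The function $f$ is convex, $1$-Lipschitz and nonnegative. Also $f(\mathbf 1)=0$ and $\mathbf 1\in\Omega$, so $\mathbf 1\in S$ and $f^*=0$.

Let $\xi$ be any of the functions $r_j$, $h_j$, and write $\varphi^k=Z+y\xi$ with $Z$ independent of $\xi$. Since $\xi$ has mean zero,
$$\int\xi\,\psi(\varphi^k)=\int\xi\,\big(\psi(Z+y\xi)-\psi(Z)\big).$$
As $\psi$ is strictly increasing, $\langle\xi,x^k\rangle$ is zero when $y=0$ and positive when $y>0$. Thus it is positive for $\xi=r_k$ and for $\xi=h_j$ with $j\in I_k$, and zero in all other cases. In particular $x^k\in\Omega$.

For $j\in I_k$, the coefficient of $h_j$ is $a_j$ in $u^k$ and at most $a_j$ in every $u^i$. The coefficient of $r_k$ is $\epsilon_k/\alpha_k$ in $u^k$ and nonpositive in $u^i$ for $i\ne k$. Consequently
$$\langle u^k,x^k\rangle-\max\Big\{0,\ \sup_{i\ne k}\langle u^i,x^k\rangle\Big\}\ge\frac{\epsilon_k}{\alpha_k}\langle r_k,x^k\rangle>0.$$
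All the $u^i$ have norm one, so $f=\langle u^k,\cdot\rangle$ near $x^k$. This proves (i).

Next, $Jx^k-\alpha_ku^k=\varphi^{k+1}-\alpha_kd_kr_0$. On $\Omega$, the functions $V(\varphi^{k+1}-\alpha_kd_kr_0,\cdot)$ and $V(\varphi^{k+1},\cdot)$ differ by a constant. The second is minimized at $x^{k+1}\in\Omega$, so (1.2) holds.

By (3.6), (3.7) and Lemma 3.4,
$$V(Jx^k,\mathbf 1)\le\gamma(\|\varphi^k-\mathbf 1\|_q)=O\big((|I_k|+1)\alpha_k^{\bar q}\big)=O\big(\sqrt k\,\gamma(\alpha_k)\big).$$
This gives (A3) and completes (ii).

*Step 4: the errors.* By Step 3,

$$f(x^k)=\|\varphi^k\|_q^{2-q}\sum_{j\in I_k}a_j\int h_j\psi(\varphi^k)+O(\alpha_k^2). \tag{3.9}$$

Fix $j\in I_k$, and put $y=y_j^k$ and $t=(j+N_j+1-k)/N_j$. By (3.6), $a_j\sim1/N_j$ and $y\sim t\alpha_k$. We claim that

$$\int h_j\psi(\varphi^k)\sim C_q\,\alpha_k^{\bar q-1}\,\tau(t). \tag{3.10}$$

Let $H(a,b)=(\psi(a+b)-\psi(a))/b$, with $H(a,0)=\psi'(a)$ for $a>0$. This function is continuous and positive on $(0,\infty)\times\mathbf R$.

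If $q\ge2$, write $\varphi^k=Z+yh_j$. By (3.6), $Z\to1$ uniformly on $[0,1]$. Therefore
$$\int h_j\psi(\varphi^k)=y\int H(Z-y,2y)\sim(q-1)\,t\alpha_k,$$
which is (3.10).

If $q<2$, write $\varphi^k=Z+b\,\mathbf 1_{A_j}$, where $b=y\zeta_j/\alpha_j\sim t\zeta$ and $Z$ is independent of $A_j$. Then
$$\int h_j\psi(\varphi^k)=\frac{\zeta_j}{\alpha_j}\,|A_j|(1-|A_j|)\;b\int H(Z,b).$$
The set $\bigcup_{i\in I_k}A_i$ has measure $O(\alpha_k^{q-1/2})$, and outside it $Z\to1$ uniformly. Since $t\ge1/N_j\ge\alpha_j^{1/2}$, Hölder continuity of $\psi$ gives, everywhere,
$$0\le H(Z,b)\le2|b|^{q-2}=O\big(\alpha_k^{(q-2)/2}\big).$$
The exceptional set thus contributes $O(\alpha_k^{3(q-1)/2})=o(1)$ to $\int H(Z,b)$. As $H(1,t\zeta)$ is bounded away from zero for $0\le t\le1$, it follows that $\int H(Z,b)\sim H(1,t\zeta)$. Hence
$$\int h_j\psi(\varphi^k)\sim\alpha_k^{q-1}|\zeta|^{-q}\,\zeta\,\big(\psi(1+t\zeta)-1\big),$$
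which is again (3.10).

Finally, $\|\varphi^k\|_q\to1$, and $\kappa_k\sim C_q\alpha_k^{\bar q-1}$ by Lemma 3.4. The terms of the sum in (3.9) are positive, so substituting (3.10) proves (iii). ■

**Theorem 3.6** *Let $B=L_p[0,1]$, $1<p<\infty$, with $\gamma$ chosen as above, and let the stepsizes satisfy (A2) and $\inf_kk\alpha_k>0$. Among the problems with $\Omega$ bounded, $f$ convex and $1$-Lipschitz, $L=1$, and properties (i) and (ii) of Lemma 3.5, the following exist.*

*(i) For every $\mu\in\mathcal M$, a problem for which both $\{s_k\}$ and $s(\cdot)$ have limit law $\mu$.*

*(ii) If $p\le2$, for every $c\ge2$, a problem for which $\{s_k\}$ has a limit law with mass $\frac12e^{2-c}$ at $c$.*

*(iii) A single problem for which*
$$\bar d\{k:s_k>c\}\ge e^{1-c}\ \text{ for all }c\ge1,\qquad\limsup_{k\to\infty}\frac{s_k}{\log(1/\alpha_k)}>0,$$
*and for which, if $p\le2$,*
$$\bar d\{k:s_k>c\}=\tfrac12e^{2-c}\ \text{ for all }c\ge2.$$

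**Proof.** By Lemma 3.5(iii), $\{s_k\}$ has the same limit and accumulation laws as $\{F(k)\}$, as one sees by testing against continuous functions with compact support. Since $F\ge0$, the same holds for the interpolations.

Statement (i) now follows from Lemmas 2.3(i) and 2.4(i). Statement (ii) follows from Lemmas 2.3(ii) and 2.4(i). The mass at $c$ cannot exceed $\frac12e^{2-c}$, by Theorem 3.2 applied at levels increasing to $c$.

For (iii), use the schedule of Lemma 2.4(ii). It gives the logarithmic lower bound and, by the portmanteau theorem,

$$\bar d\{k:s_k>c\}\ge\mu((c,\infty))\quad\text{for all }\mu\in\mathcal R. \tag{3.11}$$

For $c'>c\ge1$, consider the measure with density $e^{-x}$ on $[0,c'-1]$ and mass $e^{1-c'}$ at $c'$. It satisfies (1.4), with equality for $\ell\le c'-1$, so it belongs to $\mathcal R$. Inserting it in (3.11) and letting $c'\downarrow c$ gives the bound $e^{1-c}$.

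If $p\le2$ and $c\ge2$, insert instead the measure given by Lemma 2.3(ii) for $c'$. This yields the lower bound $\frac12e^{2-c}$, and Theorem 3.2(ii) gives equality. ■

Theorems 3.2(iii) and 3.6(i) combine as follows.

**Corollary 3.7** *Let $B=L_p[0,1]$, $1<p\le2$, and let the stepsizes satisfy (A2) and $\inf_kk\alpha_k>0$. A probability measure is the limit law of the linearly interpolated errors*
$$s_k=\frac{2(p-1)\,(f(x^k)-f^*)}{L\alpha_k}$$
*of some sequence (1.2) satisfying (A1) and (A3) if and only if it belongs to $\mathcal M$.*

**Remark 3.8** By Theorem 3.6(iii), in $L_p[0,1]$ and for these stepsizes, the estimates (3.21) and (3.26) of [2] cannot be extended to a subsequence of density one, even with a constant depending on the problem. No rule for selecting subgradients can help, because $f$ is differentiable at every iterate.

**Remark 3.9** In Hilbert space, the worst last iterate after $N$ steps of constant length $\alpha$ carries the logarithmic term $\frac14L\alpha\log N$ [11]. In the units of (1.3) this is $\frac12\log N$. Extrapolating from one iterate in $N$ would suggest a tail of order $e^{-2c}$. Theorem 3.6 shows that the true worst tail has order $e^{-c}$.

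**Remark 3.10** Two ranges are not settled exactly. For $p\le2$ and $1<c<2$, we know only that the supremum of $\bar d\{k:s_k>c\}$ lies between $\max\{e^{1-c},\frac12\}$ and $1/c$. For $p>2$ and $c\ge2$ it lies between $e^{1-c}$ and $e^{2-c}$. For $p>2$ we also do not know whether $s(\cdot)$ can have a limit law outside $\mathcal M$.
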